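# The Randomness Complexity of Weakly Convex Optimization: How Far Online-to-Non-convex Conversion Can Be Derandomized

Claude

*Autonomous unpublished manuscript*

## Abstract

Online-to-non-convex conversion (O2NC) finds a Goldstein $(\delta,\epsilon)$-stationary point with $\mathcal O(\delta^{-1}\epsilon^{-3})$ gradients, drawing a new random number at each step. Ji and Yuan removed these draws for $\rho$-weakly convex objectives with $\rho=\mathcal O(\delta^{-1}\epsilon^{-1})$. We determine how much randomness is needed once $\rho$ exceeds a fixed polynomial in $1/\delta$ and $1/\epsilon$: attaining the O2NC rate takes $\Theta(\delta^{-1}\epsilon^{-3}\log\rho)$ random bits. Thus no algorithm saves more than a constant factor over drawing $\log\rho$ fresh bits per step.

The lower bound covers arbitrary algorithms with exact function values and subgradients, and an algorithm with too few bits fails on every seed. It holds for query budgets up to a $\log\log\rho$ factor below the budget at which no randomness is needed. For methods that use only gradients and tolerate small errors in them, the same number of bits is necessary even with $\rho^{\Omega(1)}$ queries. The main proof uses Kakutani's fixed-point theorem to select a single objective that exhausts the algorithm's seed.

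## 1 Introduction

Randomization plays an unusual role in non-smooth, non-convex optimization. Consider the problem

$$\min_{w\in\mathbb R^d}R(w),\tag{1}$$

where $R$ is $G$-Lipschitz and $R(0)-\inf R\le\Delta R_0$. The O2NC method of Cutkosky et al. (2023) finds a Goldstein $(\delta,\epsilon)$-stationary point with $\mathcal O(N_*)$ stochastic gradients, where

$$N_*:=\frac{G^2\,\Delta R_0}{\delta\epsilon^3}.$$

It is a momentum method that evaluates each gradient at a random point between two consecutive iterates. In contrast, deterministic algorithms have no dimension-free guarantee (Jordan et al., 2023).

Ji & Yuan (2026) asked whether O2NC can be derandomized at no cost in its rate. They showed that it can when $R$ is $\rho$-weakly convex and $\rho=\mathcal O(\delta^{-1}\epsilon^{-1})$. For larger $\rho$, one might still hope to remove almost all of the randomness, by drawing a short seed once or by recycling earlier draws. This leads to the question:

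> *How many random bits does the optimal dimension-free rate require on $\rho$-weakly convex functions?*

Lower bounds for deterministic algorithms cannot answer it. Write

$$\Lambda:=\rho\delta/\epsilon .$$

Trying every seed turns a $b$-bit algorithm into a deterministic one with $2^b$ times as many queries. Since $\mathcal O(N_*\log\Lambda)$ deterministic first-order queries suffice, that reduction can certify only about $\log\log\Lambda$ bits. We show that the answer is $\Theta(N_*\log\Lambda)$ as soon as $\Lambda$ is polynomially large in $N_*$.

### 1.1 Overview of our results

**O2NC with finitely many bits (Section 3.1).** A variant of O2NC attains $\mathcal O(N_*)$ oracle calls with $\mathcal O(N_*\log\Lambda)$ random bits. Each interpolation bit can be exchanged for one function evaluation. This upper bound combines known ingredients and serves as the benchmark for the next two results.

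**Exact first-order oracles (Section 3.2).** Our main theorem states that, for $\Lambda\ge N_*^8$, every algorithm needs

$$\Omega(N_*\log\Lambda)\ \text{random bits}\qquad\text{or}\qquad\Omega\!\left(\frac{N_*\log\Lambda}{\log\log\Lambda}\right)\ \text{queries}.$$

We make no span, zero-respecting or bounded-iterate assumption.

**Gradient oracles (Section 3.3).** If function values are unavailable and gradients may carry polynomially small errors, then $\Omega(N_*\log\Lambda)$ bits remain necessary with as many as $\Lambda^{1/13}$ queries.

### 1.2 Related work

**Non-smooth optimization.** Zhang et al. (2020) gave the first dimension-free rates for Goldstein stationarity. The rate $N_*$ is optimal for stochastic oracles (Cutkosky et al., 2023), and for zero-respecting algorithms with exact oracles (Kornowski, 2026a). Our Lemma 1 shares the two-level chain structure of the latter construction. The random embedding in Lemma 4 follows the approach of Woodworth & Srebro (2017) and Carmon et al. (2020). On general Lipschitz functions, deterministic algorithms need a number of queries exponential in the dimension (Kornowski, 2026b; Ding & Yuan, 2026).

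**Weakly convex optimization.** Davis et al. (2022) introduced a bisection line search for weakly convex functions. Kornowski & Shamir (2022) and Jordan et al. (2023) used it to obtain deterministic methods with logarithmic dependence on the smoothness constant. The method of Ji & Yuan (2026) needs no function values.

**Limited randomness.** Adversaries that gradually learn a seed appear in adaptive estimation (Hoza & Klivans, 2018), streaming (Chakrabarti & Stoeckl, 2023) and adaptive data analysis (Cohen et al., 2026). Our proof of Theorem 3 is in that tradition. Theorem 2 needs a different argument, since its oracle is a fixed function with no memory. Its basic subproblem resembles finding a one in a dense string, studied by Goldwasser et al. (2021). Topological arguments that force many distinct outputs are also used for replicability (Chase et al., 2023; Dixon et al., 2023).

## 2 Preliminaries

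### 2.1 Notation and assumptions

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\operatorname{clip}_D$ for the projection onto the ball of radius $D$ about the origin. Logarithms are in base two, and $\mathcal O(\cdot)$ hides universal constants. The Clarke subdifferential is $\partial R$. A function $R$ is $\rho$-weakly convex if $R+\frac\rho2\|\cdot\|^2$ is convex. In that case

$$R(w')-R(w)\le\langle g,w'-w\rangle+\tfrac\rho2\|w'-w\|^2\qquad\text{for all }g\in\partial R(w').\tag{2}$$

**Assumption 1.** *$R$ is $G$-Lipschitz and $\rho$-weakly convex, and $R(0)-\inf R\le\Delta R_0$.*

**Assumption 2.** *$C_0\le\Delta R_0/(\delta\epsilon)\le G^2/\epsilon^2$, for a sufficiently large universal constant $C_0$.*

Up to constants, Assumption 2 is the parameter range of the $\Omega(N_*)$ bound of Kornowski (2026a).

### 2.2 Stationarity and randomness complexity

**Definition 1.** *Let $\partial_\delta R(w)=\operatorname{conv}\bigcup_{\|v-w\|\le\delta}\partial R(v)$. The point $w$ is $(\delta,\epsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta R(w))\le\epsilon$.*

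**Definition 2.** *An exact first-order oracle is a fixed map $w\mapsto(R(w),g(w))$ with $g(w)\in\partial R(w)$. A $\xi$-inexact gradient oracle returns only a vector within distance $\xi$ of $\partial R(w)$. Its error may depend on earlier queries.*

**Definition 3.** *An $(N,b)$-algorithm draws a uniform seed in $\{0,1\}^b$ and makes at most $N$ queries, the last of which is its output. Each query is an arbitrary Borel function of the seed and the earlier replies, and may depend on $d$ and on all problem parameters.*

Let $\mathsf B_{\rm fo}(N)$ be the least $b$ for which some $(N,b)$-algorithm outputs a $(\delta,\epsilon)$-stationary point with probability at least $1/2$. This must hold in every dimension, for every $R$ satisfying Assumption 1, and for every exact first-order oracle. Define $\mathsf B_\xi(N)$ in the same way for $\xi$-inexact gradient oracles.

## 3 The randomness complexity of weakly convex optimization

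### 3.1 Algorithm

Algorithm 1 chooses the first $q$ binary digits of the O2NC interpolation point by bisection, and the next $r$ digits at random.

---

**Algorithm 1: O2NC with $q$ bisections and $r$ random bits per step**

**Input:** $K,T\in\mathbb N$ and integers $q,r\ge0$. Set $D=\delta/T$, $w_0=0$, $\Delta_1=0$.

**For** $n=1,\dots,KT$:

1. Set $w_n=w_{n-1}+\Delta_n$ and $[x,x']=[w_{n-1},w_n]$.
2. Repeat $q$ times: replace $[x,x']$ by the half on which the increment of $R$ is larger.
3. Draw $j\in[2^r]$ uniformly, and obtain a gradient estimate $\hat g_n$ at $v_n=x+j2^{-r}(x'-x)$.
4. Set $\Delta_{n+1}=\operatorname{clip}_D\big(\Delta_n-\frac{D}{G\sqrt T}\hat g_n\big)$.

**Output:** $\hat w=w_{kT}$ for a uniform $k\in[K]$.

---

The following guarantee is proved in Appendix A.

**Theorem 1.** *Suppose that Assumption 1 holds, that $\|\hat g_n\|\le2G$, and that the mean of $\hat g_n$, given $v_n$ and the past, is within $\xi$ of $\partial R(v_n)$. Then*

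$$\mathbb E\operatorname{dist}(0,\partial_\delta R(\hat w))\le\frac{\Delta R_0}{\delta K}+\frac{6G}{\sqrt T}+2\xi+\frac{\rho\delta}{2^{q+r+1}T}.$$

*Suppose also that Assumption 2 holds, $\xi\le\epsilon/16$ and $2^{q+r}\ge\rho\delta\epsilon/G^2$. Then $\mathcal O((q+1)N_*)$ calls and $\mathcal O(rN_*+\log N_*)$ bits give a $(\delta,\epsilon)$-stationary point with probability at least $1/2$. If $r=0$ and the oracle is not stochastic, no random bits are needed.*

**Remark 1.** With $q=0$, no function values are used. With $q=r=0$, Algorithm 1 is an undamped version of the clipped method of Ji & Yuan (2026), and Theorem 1 recovers their range $\rho=\mathcal O(\delta^{-1}\epsilon^{-1})$.

### 3.2 Results under exact first-order oracles

The following is our main result. It is proved in Appendices B and C.

**Theorem 2.** *There is a universal $c>0$ with the following property. Suppose that Assumption 2 holds and $\Lambda\ge N_*^8$. Consider any $(N,b)$-algorithm with*

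$$N\le c\,\frac{N_*\log\Lambda}{\log\log\Lambda},\qquad b\le c\,N_*\log\Lambda .$$

*Then there are a dimension $d\le\Lambda^{\mathcal O(1)}$, a function $R$ satisfying Assumption 1, and an exact first-order oracle for $R$ such that, for every seed, none of the queries is $(\delta,\epsilon)$-stationary.*

Combining it with Theorem 1, first with $q=0$ and then with $r=0$, gives the following.

**Corollary 1.** *Under Assumption 2 and $\Lambda\ge N_*^8$, for universal constants $c,C>0$,*

$$\mathsf B_{\rm fo}(N)=\begin{cases}\Theta(N_*\log\Lambda),& CN_*\le N\le cN_*\log\Lambda/\log\log\Lambda,\\ 0,& N\ge CN_*\log\Lambda.\end{cases}$$

**Remark 2.** Because the success probability in Theorem 2 is zero, the theorem also bounds expected resources. An algorithm that succeeds with probability $1/2$ still succeeds with probability $1/10$ when it is stopped at five times its expected number of bits or queries.

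**Remark 3.** Exact oracles are the noiseless case of the stochastic model $R=\mathbb E\,\ell(\cdot;Z)$. The lower bound therefore applies to the internal randomness of stochastic methods.

**Proof idea.** The objective contains a tree of depth $M=\Theta(N_*)$ with a hidden direction at each node. Stationarity requires learning the direction of a leaf. One coordinate is divided into short intervals, which we call windows. A query in window $j$ can reveal the $j$-th child of a known node, unless that window is closed. Weak convexity lets us close $m=\Lambda^{\Omega(1)}$ windows at every node.

We would like to close the windows that the algorithm uses most, but closing them changes its behavior. Kakutani's theorem resolves this circularity at all nodes at once. At the fixed point, an algorithm that ever succeeds must reach $m^{M-1}$ different leaves. A counting argument shows that it has only $2^{b+\mathcal O(N\log\log\Lambda)}$ possible runs.

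### 3.3 Results under inexact gradient oracles

Bisection needs function values, which O2NC and momentum SGD do not use. For such methods, randomness is much harder to replace by queries. The next result is proved in Appendix D.

**Theorem 3.** *There is a universal $c>0$ with the following property. Suppose that Assumption 2 holds, $\Lambda\ge N_*^{13}$ and $\xi\ge G\Lambda^{-1/13}$. Consider any $(N,b)$-algorithm with $N\le\Lambda^{1/13}$ and $b\le cN_*\log\Lambda$. Then there are a dimension $d\le\Lambda^{\mathcal O(1)}$, a function $R$ satisfying Assumption 1, and a $\xi$-inexact gradient oracle for $R$ such that, for every seed, none of the queries is $(\delta,\epsilon)$-stationary.*

**Corollary 2.** *Under Assumption 2, if $G\Lambda^{-1/13}\le\xi\le\epsilon/16$, then $\mathsf B_\xi(N)=\Theta(N_*\log\Lambda)$ for all $CN_*\le N\le\Lambda^{1/13}$.*

### 3.4 Comparison with prior results

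| Result | Class and oracle | Calls | Randomness |
|---|---|---|---|
| Cutkosky et al. (2023) | Lipschitz, stochastic gradients | $\mathcal O(N_*)$ | one real number per step |
| Ji & Yuan (2026) | $\rho=\mathcal O(\delta^{-1}\epsilon^{-1})$, stochastic gradients | $\mathcal O(N_*)$ | output index only |
| Kornowski & Shamir (2022) | $\rho$-smooth, first-order | $\mathcal O(N_*\log\Lambda)$ | none |
| Theorem 1 | weakly convex, stochastic gradients | $\mathcal O(N_*)$ | $\mathcal O(N_*\log\Lambda)$ bits |
| Theorem 2 | weakly convex, first-order | up to $cN_*\frac{\log\Lambda}{\log\log\Lambda}$ | $\Omega(N_*\log\Lambda)$ bits |
| Theorem 3 | weakly convex, inexact gradients | up to $\Lambda^{1/13}$ | $\Omega(N_*\log\Lambda)$ bits |

## 4 Conclusion

For polynomially large weak convexity, a discretized O2NC is optimal in its use of random bits. Neither a short seed nor the recycling of earlier draws can replace its per-step interpolation.

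Three questions remain open. Our lower bounds do not cover the polynomial range of $\rho$ between the threshold of Ji and Yuan and $\Lambda=N_*^8$. Corollary 1 locates the transition in $N$ only up to a factor $\log\log\Lambda$. Finally, we do not know whether Theorem 3 holds for exact gradients.

## A Proof of Theorem 1

Let $g_n$ be the point of $\partial R(v_n)$ nearest to the conditional mean of $\hat g_n$. Bisection ensures $R(w_n)-R(w_{n-1})\le2^q(R(x')-R(x))$. Applying (2) to each of the $2^r$ equal parts of $[x,x']$ gives

$$\mathbb E[R(w_n)-R(w_{n-1})]\le\mathbb E\langle\hat g_n,\Delta_n\rangle+\xi D+\frac{\rho D^2}{2^{q+r+1}}.$$

On each epoch of $T$ steps, the standard regret bound for projected online gradient descent gives

$$\sum_n\langle\hat g_n,\Delta_n\rangle\le-D\Big\|\sum_n\hat g_n\Big\|+4DG\sqrt T.$$

Let $\bar g_k$ be the average of $\hat g_n$ over epoch $k$. Summing over the epochs and dividing by $DKT$ yields

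$$\frac1K\sum_k\mathbb E\|\bar g_k\|\le\frac{\Delta R_0}{\delta K}+\frac{4G}{\sqrt T}+\xi+\frac{\rho\delta}{2^{q+r+1}T}.$$

The points $v_n$ of epoch $k$ lie within $\delta$ of $w_{kT}$, so the average of the corresponding $g_n$ belongs to $\partial_\delta R(w_{kT})$. By orthogonality of martingale differences, its expected distance from $\bar g_k$ is at most $\xi+2G/\sqrt T$. This proves the first claim.

Take $T=\lceil(48G/\epsilon)^2\rceil$, and let $K$ be the least power of two with $K\ge8\Delta R_0/(\delta\epsilon)$. The bound is then at most $\epsilon/2$, and Markov's inequality gives the second claim. If $r=0$ and the oracle is not stochastic, output $w_{kT}$ for the $k$ that minimizes $\|\bar g_k\|$. ∎

## B The hard functions and some key lemmas

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'\le2$. Put $\Psi(x)=\int_0^x\psi$. From now on, $T\ge K\ge1$ are integers, $M=K(T+1)$ and $\tau=1/(10T)$.

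### B.1 A chain that exposes one small coordinate at a time

**Lemma 1.** *There is a $C^\infty$ function $F:\mathbb R^M\to\mathbb R$ with the following properties.*

*(a) $F(0)=0$, $F\ge-432M$, and all partial derivatives are nonnegative. Moreover,*
$$\|\nabla F\|\le34,\quad\|\nabla F\|_1\le34\sqrt T,\quad\|\nabla^2F\|=\mathcal O(T^3),\quad\langle\nabla F(X),X\rangle\ge-\mathcal O(T^2).$$

*(b) If $|X_M|\le1$, there is $\lambda\in[0,\sqrt T]^M$ with $\|\lambda\|^2=2T$ such that $\langle\nabla F(X'),\lambda\rangle\ge1$ whenever $\|X'-X\|_\infty\le3T^{3/2}$.*

*(c) Let $I\subseteq\{2,\dots,M\}$. Fix the coordinates outside $I$, and let those in $I$ range over $[-\tau,\tau]$. On this box, $\partial_iF$ vanishes identically for all $i\in I$ with at most one exception $i^*$. If $i^*$ exists, then $|X_{i^*-1}|\ge3$. On the box, neither $F$ nor $\nabla F$ depends on the coordinates in $I\setminus\{i^*\}$.*

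*Proof.* Let $\nu=1/(20T^2)$. Let $s$ be the convolution of $x\mapsto\max\{-4-1/T,\min\{x,4\}\}$ with an even smooth density that is supported in $[-\nu,\nu]$ and bounded by $1/\nu$. Then $s(0)=0$, $|s|\le5$, $0\le s'\le1$ and $|s''|\le1/\nu$. Furthermore:

- if $s'(x)>0$, then $|s(x)-x|\le2\nu$;
- if $s'(x)<1$, then $|x|>4-\nu$, and $s(x)$ is within $2\nu$ of $4$ or of $-4-1/T$.

Split the coordinates into consecutive blocks $(X_{k,1},\dots,X_{k,T+1})$, $k\in[K]$. With $L=6T$, define

$$\zeta_k=\frac{X_{k,T+1}}{L\sqrt T},\qquad Y_{k,T+1}=L\zeta_k,\qquad Y_{k,r}=Y_{k,r+1}+s(X_{k,r}-Y_{k,r+1})\quad(r\le T).$$

Thus $|Y_{k,r}-L\zeta_k|\le5T$. Writing $s'_r=s'(X_{k,r}-Y_{k,r+1})$, we have

$$\partial_{k,r}Y_{k,1}=s'_r\prod_{j<r}(1-s_j')\quad(r\le T),\qquad\sqrt T\,\partial_{k,T+1}Y_{k,1}=\prod_{j\le T}(1-s_j').\tag{3}$$

These $T+1$ numbers are nonnegative and sum to one.

Let $\alpha(\zeta)=1-\psi(|\zeta|-2)$ and $\chi(\zeta)=\psi(-\zeta-2)$, so that $\alpha+\chi\le1$. Define $\phi$ by $\phi(0)=0$ and $\phi'(\zeta)=\psi(|\zeta|-1)\psi(\zeta+5)$, so that $\phi\ge-4$. Set

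$$V_{K+1}=0,\qquad V_k=\alpha(\zeta_k)Y_{k,1}+\chi(\zeta_k)V_{k+1},\qquad F=V_1+17L\sum_k\phi(\zeta_k).$$

By induction, $|V_k|\le4L$. The quantity $\alpha'(\zeta_k)Y_{k,1}+\chi'(\zeta_k)V_{k+1}$ has absolute value at most $16L$. It vanishes unless $2<|\zeta_k|<3$, where $\phi'=1$. Hence

$$\nabla F=\sum_k\gamma_k\nabla Y_{k,1}+\sum_k\frac{E_k}{\sqrt T}\,\mathbf e_{k,T+1},\qquad\phi'(\zeta_k)\le E_k\le33\,\phi'(\zeta_k),\tag{4}$$

where $\gamma_k=\alpha(\zeta_k)\prod_{l<k}\chi(\zeta_l)$ and $\sum_k\gamma_k\le1$.

*Part (a).* We have $F(0)=0$ and $F\ge-72LK\ge-432M$. The sign and the norms of $\nabla F$ follow from (3), (4) and $K\le T$.

Each step of the recursion for $Y$ adds at most $2/\nu$ to the norm of the Hessian, so $\|\nabla^2Y_{k,1}\|\le40T^3$. As in (4), $\|\nabla V_k\|\le17$. Therefore
$$\|\nabla^2V_k\|\le\max\{40T^3,\|\nabla^2V_{k+1}\|\}+\mathcal O(1),$$
which gives the Hessian bound.

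If $\partial_{k,T+1}F>0$, then $\zeta_k>-5$. If $\partial_{k,r}F>0$ with $r\le T$, then $|\zeta_k|<3$ and $|X_{k,r}-Y_{k,r}|\le2\nu$. In either case the coordinate is at least $-30T^{3/2}$. Together with the bound on $\|\nabla F\|_1$, this proves the last inequality.

*Part (b).* Let $k$ be the first block with $\zeta_k(X)>-7/2$. It exists because $|X_M|\le1$. Let $\lambda$ equal $(1,\dots,1,\sqrt T)$ on this block and zero elsewhere. At $X'$ we have $\zeta_l\le-3$ for $l<k$, and $\zeta_k>-4$. So either $|\zeta_k|\le2$ and $\gamma_k=1$, or $\phi'(\zeta_k)=1$. Thus $\langle\nabla F(X'),\lambda\rangle=\gamma_k+E_k\ge1$.

*Part (c).* Suppose that $i=(k,r)\in I$ and $\partial_iF\ne0$ at some point of the box. If $r=T+1$, then $|\zeta_k|\le1$ and $E_k=0$. So in all cases $\gamma_k>0$ and $\partial_iY_{k,1}>0$. By (3), $|Y_{k,r}|\le\tau+2\nu$, and $s_j'<1$ for all $j<r$.

It follows that $|\zeta_k|\le1$ at this point, so $\zeta_k\ge-2$ on the whole box. Hence $\gamma_l=0$ on the box for every $l>k$. This shows that $k$ is unique.

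At the same point, $Y_{k,1}$ is within $\tau+2(T+1)\nu\le0.3/T$ of a number $4(a-a')-a'/T$, where $a,a'\ge0$ are integers with $a+a'=r-1$. Distinct pairs $(a,a')$ with $a'\le T$ give numbers at least $1/T$ apart. By (3), $Y_{k,1}$ varies by at most $2\tau=0.2/T$ on the box. Hence $r$ is unique too.

If $r\ge2$, then $s'_{r-1}<1$ gives $|X_{i-1}|\ge4-\tau-3\nu\ge3$. If $r=1$, then $k\ge2$, and $\gamma_k>0$ gives $\zeta_{k-1}<-2$. So again $|X_{i-1}|\ge3$.

Finally, for $i\in I\setminus\{i^*\}$, the nonnegative function $\partial_iF$ attains its minimum at every point of the box. Its gradient therefore vanishes there, which proves the last assertion. ∎

### B.2 The family of objectives

Fix integers $N\ge T$ and $m\ge2$, and a number $\sigma\in(0,1]$. With large universal integers $C_1,C_2$, set

$$\kappa=\frac1{C_1T},\quad J=\frac m\kappa,\quad\beta=\frac{\sigma^2}{4N},\quad h=\frac{\kappa\beta}{500m},\quad\eta=\kappa h,\quad\mu=\frac{\beta\eta}{20},\quad r_0=C_2T^3.$$

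**Tags.** Level $i\in[M]$ of the tree is $\mathcal V_i=[J]^{i-1}$. The root is $\varnothing$, the children of $v$ are $vj$ for $j\in[J]$, and the leaves are the nodes of level $M$. A point is $w=(t,\bar w)$, where $t\in\mathbb R$ and $\bar w=(w^1,\dots,w^M)\in(\mathbb R^{d_0})^M$.

Each $v\in\mathcal V_i$ has a *tag* $a_v=u_i+\sigma e_v\in\mathbb R^{d_0}$, and we write $y_v=\langle a_v,w^i\rangle$. The vectors will be chosen in Lemma 4 so that

$$\|u_i\|,\ \|e_v\|,\ \|a_v\|\le2,\qquad\tfrac12\le\langle a_v,u_i\rangle\le2\qquad(v\in\mathcal V_i).\tag{5}$$

**Smoothed maxima.** For a finite set $\mathcal A$ of vectors of norm at most $2$, let
$$A(x)=\max_{g\in\operatorname{conv}\mathcal A}\big\{\langle g,x\rangle-\tfrac\mu2\|g\|^2\big\}.$$
This is the Moreau envelope of $\max_{a\in\mathcal A}\langle a,x\rangle$. Its gradient is the maximizing $g$ and is $\mu^{-1}$-Lipschitz. Both $\max_a\langle a,x\rangle-A(x)$ and $\langle\nabla A(x),x\rangle-A(x)$ lie in $[0,2\mu]$.

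The maximizer $g$ is a convex combination of the vectors that are maximal at $x-\mu g$. Hence deleting vectors whose value at $x$ is more than $8\mu$ below the maximum changes neither $A(x)$ nor $\nabla A(x)$.

Let $A_i^+$, $A_i^-$ and $A_i$ be these envelopes of $\max_vy_v$, $\max_v(-y_v)$ and $\max_v|y_v|$, over $v\in\mathcal V_i$. Define

$$B_i=\eta\Psi(A_i^+/\eta-1)-\eta\Psi(A_i^-/\eta-1),\qquad Q_i=\psi(50A_i-1),$$
$$P_i=1-\psi(A_i/\eta-3),\qquad\tilde P_i=1-\psi(A_i/(mh)-3).$$

**Windows.** For $j\in[J]$, let $\theta_j$ be the $Jh$-periodization of $\psi(t/h-j+1)-\psi(t/h-j)$. These functions are nonnegative and sum to one, and each has integral $h$ over a period. If $t\in[jh,(j+1)h)$ modulo $Jh$, we call $j$ and $j+1$ (modulo $J$) the *current windows*. All other $\theta_l$ vanish at $t$, together with their derivatives.

An *instance* assigns to every non-leaf node $v$ a set $C_v\subset[J]$ of exactly $m$ *closed* windows. The other windows are *open* at $v$. Put

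$$Z_v(t)=\int_0^t\Big(\sum_{j\in C_v}\theta_j-\kappa\Big).$$

This function is periodic, and $|Z_v|\le mh$.

**The objective.** Let $X_1=y_\varnothing$. For $i\ge2$ and $v\in\mathcal V_{i-1}$, let

$$W_v=\tilde P_iZ_v(t)+P_i\sum_{j\notin C_v}\theta_j(t)\,y_{vj},$$
$$H_i=\max_{v\in\mathcal V_{i-1},\,\pm}\big\{W_v+\kappa(\pm y_v-A_{i-1})\big\},\qquad X_i=50B_i+Q_{i-1}H_i.$$

With a universal constant $G_0\ge1$, specified in the next proof, define

$$f_0=F(X_1,\dots,X_M),\qquad\varphi=2G_0(\|\bar w\|-r_0),\qquad f=f_0+\Psi(\varphi-f_0).$$

Call $w$ *far* if $\|\bar w\|>4r_0$. Call a level $i\ge2$ *idle* if $A_i\le4mh$. At a level that is not idle, every $W_v$ in $H_i$ vanishes near $w$.

On the support of $P_i$ we have $|y_{vj}|\le5\eta$. Therefore $|W_v|\le\frac32mh$ and $|H_i|\le2mh$. Also $|B_i|\le\max_{v\in\mathcal V_i}|y_v|\le A_i+2\mu$. Consequently

$$i\text{ idle}\ \Rightarrow\ |X_i|\le252mh\le\tau,\qquad\qquad Q_i<1\ \Rightarrow\ |X_i|<3.\tag{6}$$

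**Lemma 2.** *Assume (5). For every instance, $f$ is $2G_0$-Lipschitz and $\mathcal O(mT^3N^2\sigma^{-4})$-weakly convex, and $f(0)-\inf f\le432M$. Let $\delta_0=3T^{3/2}/G_0$. If $w$ is far, or if level $M$ is idle at $w$, then*
$$\operatorname{dist}(0,\partial_{\delta_0}f(w))\ge\frac1{56\sqrt T}.$$

*Proof.* A *selection* picks one term $(v,\pm)$ in each $H_i$. It is *active* at $w$ if every picked term attains its maximum there. Since $Q_i\ge0$, and since $F$ and $x\mapsto x+\Psi(\varphi-x)$ are nondecreasing, $f$ is the maximum of the functions given by the selections. Near $w$, only the selections active at $w$ are needed. So $\partial f(w)$ is the convex hull, over active selections, of the vectors

$$\big(1-\psi(\varphi-F(X))\big)\,g+\psi(\varphi-F(X))\,\nabla\varphi,\qquad g=\sum_i\partial_iF(X)\,\nabla X_i.\tag{7}$$

*Regularity.* Under any selection, each $X_i$ has gradient $\mathcal O(1)$, and this gradient is $\mathcal O(1/\mu)$-Lipschitz. This follows from the product rule, from $\mu\le\eta\le h$, and from three bounds: $|y_{vj}|\le5\eta$ on the support of $P_i$, $|Z_v|\le mh$, and $|y_v|\le1$ on the support of $\nabla Q_{i-1}$.

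The block $w^i$ enters only $X_i$ and $X_{i+1}$. The coordinate $t$ enters only idle levels, and by (6) and Lemma 1(c) at most one of them contributes to $g$. Hence $\|g\|=\mathcal O(1)$. Choose $G_0\ge1$ to bound the Lipschitz constants of $f_0$ and of every $X_i$.

We have $f_0(t,0)=0$, so $-432M\le f_0\le G_0\|\bar w\|$. Thus $f=f_0$ for $\|\bar w\|\le3r_0/4$, and the same holds under any selection. For $\|\bar w\|\ge3r_0$, the difference $f-\varphi$ is a universal constant. The Lipschitz and gap bounds follow from (7) and $f\ge f_0$.

By Lemma 1(a), every selection gives a function whose gradient has Lipschitz constant
$$\mathcal O(T^3M+\sqrt T/\mu)=\mathcal O(mT^3N^2\sigma^{-4}).$$
A maximum of such functions is weakly convex with the same constant.

*A direction of increase.* Suppose that level $M$ is idle at $w$. Take $\lambda$ from Lemma 1(b) at $X(w)$, and put $\mathbf u=(\sqrt T,\lambda_1u_1,\dots,\lambda_Mu_M)$. Then $\|\mathbf u\|\le3\sqrt T$. Fix $w'$ with $\|w'-w\|\le\delta_0$, and a selection active at $w'$. A dot denotes the derivative along $\mathbf u$ at $w'$.

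By (5), $\dot y_v\in[\lambda_i/2,2\lambda_i]$ on level $i$, $|\dot A_i|\le2\lambda_i$ and $\dot B_i\ge0$. If $A_i>3\eta$, then $\max\{A_i^+,A_i^-\}\ge2\eta$, so $\dot B_i\ge\lambda_i/2$. For $i\ge2$, with $v$ the selected node,

$$\dot X_i\ge50\dot B_i+Q_{i-1}\Big(\tilde P_i\sqrt T\sum_{j\in C_v}\theta_j+P_i\frac{\lambda_i}2\sum_{j\notin C_v}\theta_j\Big)-24\lambda_i\mathbf 1\{A_i>3\eta\}-\mathcal O(\kappa\sqrt T).$$

Here the derivatives of $\tilde P_i$ and $P_i$ contribute at most $4\lambda_i$ and $20\lambda_i$. The last term collects the $-\kappa$ in $Z_v'$ and the derivatives of $\theta_j$, of $\kappa(\pm y_v-A_{i-1})$ and of $Q_{i-1}$.

If $A_i>3\eta$, or if $A_i\le3\eta$ and $Q_{i-1}=1$, this gives $\dot X_i\ge\lambda_i/2-\mathcal O(\kappa\sqrt T)$. In the remaining case $\partial_iF=0$, by (6) and Lemma 1(c). Also $\dot X_1\ge\lambda_1/2$. Since $\|X(w')-X(w)\|_\infty\le3T^{3/2}$, Lemma 1 yields, for $C_1$ large,

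$$\langle g,\mathbf u\rangle\ge\tfrac12-\mathcal O(\kappa T)\ge\tfrac14.$$

This proves the claim when $\|\bar w\|\le r_0/2$.

*The radial term.* Suppose that $\|\bar w\|>r_0/2$, and let $\mathbf n=(0,\bar w/\|\bar w\|)$. Write $\mathcal E$ for the derivative at $w'$ along $(0,\bar w')$. Each envelope satisfies $\mathcal EA=A+\mathcal O(\mu)$, and $\mathcal Ey_v=y_v$. Hence $\mathcal EB_i=B_i+\mathcal O(\eta)$, while $\mathcal EQ_i$ and $\mathcal EW_v$ are $\mathcal O(1)$. For an active term, $\kappa(\pm y_v-A_{i-1})=H_i-W_v=\mathcal O(1)$.

It follows that $\mathcal EX_i=X_i+\mathcal O(1)$, and Lemma 1(a) gives $\langle g,(0,\bar w')\rangle\ge-\mathcal O(T^2)$. Therefore $\langle g,\mathbf n\rangle\ge-\mathcal O(T^2/r_0)$.

For $C_2$ large, $\mathbf u+4\sqrt T\,\mathbf n$ thus has inner product at least $1/8$ with $g$. It also has inner product at least $1/8$ with $\nabla\varphi(w')$, because $\langle\nabla\varphi(w'),\mathbf n\rangle\ge0.9\cdot2G_0$. Its norm is at most $7\sqrt T$, so (7) proves the claim.

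If $w$ is far, only $\nabla\varphi$ occurs in (7), and the inner product with $\mathbf n$ suffices. ∎

### B.3 What one query reveals

The *exact oracle* returns $f(w)$ and the vector (7) for the selection that picks the first maximizer in each $H_i$, in a fixed order. This is a fixed function of $w$.

We track a set $\mathcal S$ of at most $3N$ *revealed* nodes, initially $\{\varnothing\}$, and write $\mathcal S_i=\mathcal S\cap\mathcal V_i$. A query is *typical* for $\mathcal S$ if it is far, or if

$$\Big|y_v-\frac{\sum_{v'\in\mathcal S_i}y_{v'}}{|\mathcal S_i|+\sigma^2}\Big|\le\frac{\beta\eta}2\qquad\text{for all }i\text{ and all }v\in\mathcal V_i\setminus\mathcal S.\tag{8}$$

The reply to a far query depends on neither the tags nor the instance. At any other query, let $i^*$ be the exceptional index of Lemma 1(c) for the set $I$ of idle levels, if there is one. Let $(v^*,\pm)$ be the selected term of $H_{i^*}$.

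**Lemma 3.** *Let $w$ be typical for $\mathcal S$ and not far.*

*(a) Every level with $\mathcal S_i=\emptyset$ is idle.*

*(b) The query and the tags of $\mathcal S$ determine $I$ and $i^*$. If $i^*$ does not exist, they determine the exact reply.*

*(c) If $i^*$ exists, every maximizer in $H_{i^*}$ has its node in $\mathcal S$. The exact reply is determined by $w$, the triple $(v^*,\pm,C_{v^*})$, the tags of $\mathcal S$, and the tags of the at most two children $v^*j$ for which $j$ is current and open at $v^*$.*

*Proof.* Let $z$ be one of the three maxima that define $A_i^+,A_i^-,A_i$. Note that $|\mathcal S_i|/(|\mathcal S_i|+\sigma^2)\le1-\beta$. If $z>\eta$, then (8) bounds each unrevealed term of that maximum by
$$(1-\beta/2)z\le z-10\mu.$$
So the envelope and its gradient can be computed from $\mathcal S_i$ alone. If $z\le\eta$, then both the true envelope and the one restricted to $\mathcal S_i$ are at most $\eta$, where all our cutoffs are constant. (We take the restricted envelope to be zero if $\mathcal S_i=\emptyset$.)

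Thus the restricted envelopes give the correct set $I$, and the correct values and gradients of $B_i,Q_i,P_i,\tilde P_i$. In particular (a) holds.

If $Q_{i-1}>0$, then $\max_{v\in\mathcal V_{i-1}}|y_v|\ge1/50$. For an unrevealed node, the quantity $\kappa|y_v|$ then falls short of its maximum by at least $\kappa\beta/100=5mh$. Since $|W_v|\le\frac32mh$, such a node cannot be a maximizer in $H_i$. If $Q_{i-1}=0$, then $\nabla Q_{i-1}=0$ too, and $H_i$ plays no role.

At levels that are not idle, the terms $W_v$ vanish. So there $X_i$ and its selected gradient are determined by $w$ and the tags of $\mathcal S$. These values determine $i^*$. By Lemma 1(c), the other idle coordinates can be set to zero in $F$ and $\nabla F$, and they contribute nothing to (7). This proves (b).

Finally, $|X_{i^*-1}|\ge3$ and (6) give $Q_{i^*-1}=1$. Part (c) now follows from the formula for $W_{v^*}$. ∎

A *reply rule* is a Borel procedure of the following form. It receives a query, the set $\mathcal S$ with its tags, and a *hint* $(v,\pm,C)$ with $v\in\mathcal S$ and $C\subseteq[J]$. It adds at most two nodes to $\mathcal S$, receives their tags, and returns a reply.

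Lemma 3 defines a reply rule: use the formulas with restricted envelopes, and return zero if the hint does not fit them. At a typical query, given the *true hint* $(v^*,\pm,C_{v^*})$, this rule returns the exact reply. It ignores the hint when the query is far or $i^*$ does not exist.

**Lemma 4.** *There is $d_0=\operatorname{poly}(N,m,1/\sigma,b)$ with the following property. For every $(N,b)$-algorithm and every reply rule, there are tags satisfying (5) such that, for every seed and every sequence of hints, each query is typical for the current $\mathcal S$.*

*Proof.* Draw all $u_i$ and $e_v$ independently from $\mathcal N(0,\mathrm{Id}/d_0)$. Condition (5) fails with probability at most $\mathcal O(J^M)e^{-\Omega(d_0)}$.

Encode the node of a hint by its rank in $\mathcal S$. There are then at most $(6N2^J)^N$ hint sequences. Fix one, and fix a seed. Each query, and each decision to reveal a node, is a function of the tags revealed earlier.

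Given those tags, an unrevealed tag of level $i$ is therefore Gaussian, with mean $\sum_{v'\in\mathcal S_i}a_{v'}/(|\mathcal S_i|+\sigma^2)$ and covariance at most $2\,\mathrm{Id}/d_0$. At a query that is not far, a given node violates (8) with probability at most $2\exp(-\beta^2\eta^2d_0/(256r_0^2))$.

A union bound over seeds, hint sequences, queries and nodes succeeds with

$$d_0=\mathcal O\Big(\frac{r_0^2}{\beta^2\eta^2}\big(b+NJ+N\log(6N)+M\log J\big)\Big).\qquad∎$$

### B.4 Scaling

For a small universal $c_1>0$, take

$$T=\Big\lfloor\frac{c_1G^2}{\epsilon^2}\Big\rfloor,\qquad K=\Big\lfloor\frac{c_1\Delta R_0}{\delta\epsilon}\Big\rfloor,\qquad R(w)=\frac{G\delta}{2G_0\delta_0}\,f\Big(\frac{\delta_0w}\delta\Big).$$

Assumption 2 gives $1\le K\le T\le N_*/C_0$ and $M-1\ge c_1^2N_*/4$.

By Lemma 2, $R$ is $G$-Lipschitz, and its gap is at most $144G\delta K/\sqrt T\le\Delta R_0$. Its weak convexity constant is that of $f$ multiplied by $G\delta_0/(2G_0\delta)=\mathcal O(T^2\epsilon/\delta)$. So $R$ satisfies Assumption 1 whenever

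$$m\le\frac{c_2\,\Lambda\,\sigma^4}{T^5N^2},\tag{9}$$

for a universal $c_2>0$. The stationarity bound of Lemma 2 becomes $G/(112G_0\sqrt T)>\epsilon$, at radius $\delta$.

An algorithm for $R$ is an algorithm for $f$ after rescaling. By Lemmas 2 and 3(a), **a run with typical queries that reveals no leaf contains no $(\delta,\epsilon)$-stationary query.**

## C Proof of Theorem 2

We may take $N=\lfloor cN_*\log\Lambda/\log\log\Lambda\rfloor$ and $b=\lfloor cN_*\log\Lambda\rfloor$. Let $\sigma=1$ and $m=\lfloor\Lambda^{1/9}\rfloor$. For $C_0$ large we have $N\ge T$. Condition (9) holds because $T^5N^2\le\Lambda^{7/8}\log^2\Lambda$.

Fix tags from Lemma 4 for the rule of Lemma 3. The dimension is $1+Md_0=\Lambda^{\mathcal O(1)}$. By induction on the queries, for every instance and seed, the run against the exact oracle coincides with the run of this rule on the true hints. Thus all queries are typical. A node $vj$ is revealed only if $v$ is already revealed and $j\notin C_v$.

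It remains to find an instance on which no seed reveals a leaf.

**Step 1: a continuous family of random instances.** Let $\mathcal P=\{p\in[0,1]^J:\sum_jp_j=m\}$. Assign a vector $p_v\in\mathcal P$ to every non-leaf node. We round all these vectors by systematic sampling (Madow, 1949), using one common uniform variable $U\in[0,1)$:

$$n_{v,j}=\Big\lfloor U+\sum_{l\le j}p_{v,l}\Big\rfloor,\qquad C_v=\{j:\ n_{v,j}=n_{v,j-1}+1\}.$$

Then $|C_v|=m$, and $p_{v,j}=1$ forces $j\in C_v$. As a function of $U$, each $n_{v,j}$ has at most one jump. The law of the instance is continuous in $p=(p_v)$ in total variation.

**Step 2: there are few runs.** Fix $p$ and a seed, and let $\ell=\lceil\log(3NJ+1)\rceil$. We claim that, as $U$ varies, there are at most $2^\ell(18\ell)^N$ different runs, counting the revealed nodes as part of a run.

Consider a query with $t\in[jh,(j+1)h)$ modulo $Jh$. The values $Z_v(t)$ and $Z_v'(t)$, and the status at $v$ of the current windows, are determined by at most four counts:
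$$n_{v,j-1},\quad n_{v,j},\quad n_{v,j+1},\quad n_{v,J-1}.$$
The last count accounts for window $J$, which straddles the origin. All tags are now fixed. So by Lemma 3(c), these counts for $v\in\mathcal S$ determine the maximizer, the reply and the newly revealed nodes.

Split the queries into batches of length $\ell$. We successively refine $[0,1)$ into intervals on which the run so far is constant.

- At the start of a batch, cut each interval at the jumps of all $n_{v,j}$ with $v\in\mathcal S$. This gives at most $3NJ+1\le2^\ell$ parts.
- Within the batch, only the at most $2\ell$ nodes revealed during it can have non-constant counts. Each query therefore cuts an interval into at most $8\ell+1$ parts.

The final number of intervals is at most $2^{\ell\lceil N/\ell\rceil}(8\ell+1)^N\le2^\ell(18\ell)^N$, as claimed.

**Step 3: a fixed point.** Let $\pi_v(p)$ be the probability, over the seed and $U$, that a leaf is revealed and the first revealed leaf lies in the subtree of $v$. Ties are broken in a fixed order. Each $\pi_v$ is continuous, and $\pi_v=\sum_j\pi_{vj}$ for non-leaf $v$.

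Kakutani's theorem states that a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point, provided it has a closed graph and nonempty convex values. It gives a $p$ such that

$$p_v\in\arg\max_{p'\in\mathcal P}\ \sum_jp'_j\,\pi_{vj}(p)\qquad\text{for every non-leaf }v.\tag{10}$$

Suppose that $\pi_v(p)>0$ for a non-leaf $v$, and choose $j$ with $\pi_{vj}(p)>0$. Window $j$ is sometimes open at $v$, so $p_{v,j}<1$. Every $l$ with $p_{v,l}>0$ must then satisfy $\pi_{vl}(p)\ge\pi_{vj}(p)>0$. Otherwise, moving mass from $l$ to $j$ would increase the objective in (10). There are at least $m$ such $l$, since $p_v\in\mathcal P$.

By induction on the level, $\pi_\varnothing(p)>0$ implies that at least $m^{M-1}$ leaves each occur as the first revealed leaf of some run. Step 2 then gives

$$(M-1)\log m\le b+\ell+N\log(18\ell).$$

The left side is $\Omega(N_*\log\Lambda)$. Since $\ell=\mathcal O(\log\Lambda)$, the right side is $\mathcal O(cN_*\log\Lambda+\log\Lambda)$. This is a contradiction for $c$ small and $C_0$ large.

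Therefore $\pi_\varnothing(p)=0$. There are finitely many seeds, so for some value of $U$ no seed reveals a leaf. That instance proves the theorem. ∎

## D Proof of Theorem 3

Take $N=\lfloor\Lambda^{1/13}\rfloor$, $m=\lceil2N\Lambda^{1/14}\rceil$ and $\sigma=c_3\Lambda^{-1/13}$, for a small universal $c_3>0$. Then $N\ge T$ and $\sigma\le1/T$. The right side of (9) is $\Omega(\Lambda^{2/13})$, so (9) holds for $C_0$ large.

**Step 1: an oracle that reveals a single path.** The oracle keeps $\mathcal S$ equal to a path $v_1=\varnothing,v_2,\dots,v_k$. If the query is far, or if $i^*$ does not exist, it returns the exact subgradient.

Otherwise, at a typical query, Lemma 3 gives $i^*\le k+1$ and $v^*=v_{i^*-1}$. If $i^*=k+1$ and a current window is open at $v_k$, the oracle extends the path by the child of the first such window. It then returns the vector (7) with two changes:

1. In $W_{v^*}$, each function $y_{v^*j}$ with $j$ current and open is replaced by $y_{v_{i^*}}$.
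2. $F$ and $\nabla F$ are evaluated with $X_{i^*}=0$.

Written with restricted envelopes, this is a reply rule. Fix tags for it by Lemma 4, so that all queries are typical.

**Step 2: the error is $\mathcal O(\sigma)$.** The first change matters only on the support of $P_{i^*}$, where $|y_v|\le5\eta$ throughout level $i^*$. At most one node of that level was revealed before the query, so (8) gives
$$|y_{v^*j}-y_{v_{i^*}}|=\mathcal O(\sigma^2\eta).$$
Also $\|a_{v^*j}-a_{v_{i^*}}\|\le4\sigma$, and the derivatives of $P_{i^*}$ and $\theta_j$ are $\mathcal O(1/\eta)$. Hence $\nabla X_{i^*}$ changes by $\mathcal O(\sigma)$.

By (6), the second change moves $X$ by at most $252mh\le\sigma^2/(TN)$. By Lemma 1(a), it changes $F$ and $\nabla F$ by $\mathcal O(T^2\sigma^2/N)=\mathcal O(\sigma)$. The Jacobian of the levels that contribute to (7) has norm $\mathcal O(1)$, because only level $i^*$ among them depends on $t$.

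So the total error is $\mathcal O(\sigma)$. After scaling it is at most $G\Lambda^{-1/13}\le\xi$, for $c_3$ small.

**Step 3: choosing the closed windows.** Let $\Omega_v$ be the set of seeds whose path reaches $v$. It depends only on the closed sets of the strict ancestors of $v$. We can therefore choose the sets $C_v$ from the root downward.

While the path ends at $v=v_k$, the set $C_v$ affects only queries with $i^*=k+1$. At such a query, (8) gives $A_{k+1}<\eta$, so $\tilde P_{k+1}=1$ nearby. Together with the second change, this removes all dependence on the value $Z_v(t)$. The reply depends on $C_v$ only through the status of the two current windows.

For each seed in $\Omega_v$, continue its run from the moment $v$ is revealed, answering every such query as if both current windows were closed. Record the at most $2N$ windows that are current at these queries. Let $C_v$ consist of the $m$ windows recorded by the most seeds.

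The true run agrees with this simulated run up to the first such query at which a current window is open. So a seed belongs to $\Omega_{vj}$ only if it recorded the open window $j$. By the choice of $C_v$,

$$|\Omega_{vj}|\le\frac{2N}m|\Omega_v|\le\Lambda^{-1/14}|\Omega_v|.$$

For every leaf $v$, it follows that $|\Omega_v|\le2^b\Lambda^{-(M-1)/14}<1$ when $c$ is small. No seed reveals a leaf, and Section B.4 completes the proof. ∎
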